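\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\half}{\tfrac12}
\newcommand{\flow}{f_{\rm low}}
\DeclareMathOperator*{\average}{average}

\title{A Complexity Trade-off for Objective-Function-Free Algorithms
with Monotone Componentwise Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient methods are considered in which each variable is scaled by a factor
computed from its own past partial derivatives. The scaling rule is
deterministic and common to all variables. It is otherwise arbitrary, except
that steps are bounded and that factors never fall below a fixed fraction of
their earlier values. Suppose that such a method finds $\epsilon$-critical
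points of smooth functions in $\calO(\epsilon^{-p})$ iterations. Suppose also
that, for each fixed dimension, accuracy and initial distance to a solution, it
minimizes convex functions with $L$-Lipschitz gradient in $\calO(L^q)$
iterations. It is shown that necessarily $2/p+1/q\le1$. In particular, no such
method with the standard order $p=2$ has a polynomial complexity on convex
problems. For $2<p\le4$, a new method is presented which attains equality up to
logarithmic factors. The ``diminishing stepsizes'' method of Gratton, Jerad and
Toint based on running maxima is also proved to have a convex complexity
polynomial in both $L$ and the dimension. Within the class, its order cannot be
improved to $p=2$ without losing this property.
\end{abstract}

\section{Introduction}

Objective-function-free optimization (OFFO) algorithms minimize a smooth
function using its derivatives alone. Having neither function values nor the
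Lipschitz constant $L$ of the gradient at their disposal, they divide the
gradient by scaling factors learned along the way. In the best known of them,
such as Adagrad \cite{DHS,MS} and AMSGrad \cite{RKK}, every variable has its
own factor, which is computed from the partial derivatives for that variable
and is not allowed to decrease.

Gratton, Jerad and Toint \cite{GJT} view these factors as defining a trust
region and analyze two families on nonconvex problems. The first contains
Adagrad and reduces the squared gradient norm at the rate $\calO(1/k)$, as does
steepest descent with a linesearch. In the second, the factors contain an
explicit term $(k+1)^\mu$. The rate is then only $\calO(1/k^{1-\mu})$, and it is
established along a subsequence, beyond an iteration index of order
$L^{1/\mu}$. This second family thus looks like an obvious candidate for
improvement. We show that the loss in its rate is the price of a polynomial
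complexity on convex problems, and that $L^{1/\mu}$ is a barrier for all
comparable scalings.

For convex problems, the classical analyses of Adagrad involve the diameter of
the domain or a bound on the iterates \cite{DHS,LYC,ENV}. Without such a bound,
Traor\'e and Pauwels \cite{TP} proved convergence of the iterates using
variable-metric quasi-Fej\'er monotonicity \cite{CV}. The work closest to ours
is that of Liu, Nguyen, Ene and Nguyen \cite{LNEN}, who give explicit
$\calO(1/k)$ rates. Their constant is linear in $L$, up to logarithms, for
Adagrad-Norm \cite{WWB}, where a single factor is shared by all variables. For
componentwise Adagrad, it grows exponentially with the dimension. Negative
results for adaptive methods are known for online learning on unbounded domains
\cite{OP}, for stochastic nonconvex problems \cite{JMM,CL}, for composite
problems \cite{BSP} and in the absence of a global Lipschitz constant
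\cite{VP}. The cost of not knowing the constants of a stochastic convex problem
is studied in \cite{CH}. To our knowledge, none of these results relates what a
method can achieve on nonconvex problems to what it can achieve on convex ones.

We establish such a relation for the class of componentwise, essentially
monotone scalings with bounded steps defined in Section~\ref{class-s}.
\begin{enumerate}
\item We prove in Section~\ref{lower-s} that every method in the class with an
  $\calO(\epsilon^{-p})$ complexity for critical points needs, for large $L$,
  at least a constant multiple of
  \[
  L^{1+(2/p)+(2/p)^2+\cdots+(2/p)^{\lceil n/2\rceil-1}}
  \]
  iterations to bring the optimality gap below $\half$ on some convex problem
  in $n$ variables. The initial distance to a minimizer does not depend on $L$.
  As $n$ grows, the exponent tends to $p/(p-2)$, which is $1/\mu$ for the rate
  $\calO(1/k^{1-\mu})$.
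\item We show in Section~\ref{upper-s} that this limit is exact for $2<p\le4$.
  A new member of the class attains it, up to logarithms, in every fixed
  dimension.
\item We prove in Section~\ref{maxg-s} that the running-maximum method of
  \cite{GJT} has a convex complexity which is polynomial in the dimension as
  well as in $L$, without projections or assumptions on the iterates.
\end{enumerate}

\noindent
\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $x_{i,k}$ for
component $i$ of $x_k$, and $[t]_+=\max[t,0]$. Logarithms are natural.

\section{A class of componentwise minimization methods}\label{class-s}

We wish to minimize $f:\R^n\to\R$ from a starting point $x_0$. The first of the
following assumptions is always made, and the second only where stated.
\begin{description}
\item[AS.1:] $f$ is bounded below by $\flow$, and its gradient $g$ exists and
  is Lipschitz continuous on $\R^n$ with constant $L\ge1$. We set
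  $\Gamma_0=f(x_0)-\flow$.
\item[AS.2:] $f$ is convex and has a minimizer $x_*$ with $\|x_0-x_*\|\le R$.
  We then take $\flow=f(x_*)$.
\end{description}
The methods of interest are given by
\begin{equation}\label{iter}
x_{i,k+1}=x_{i,k}-\frac{g_{i,k}}{w_{i,k}}
\qquad(i=1,\ldots,n,\;\;k\ge0),
\end{equation}
where $g_k=g(x_k)$. This is the purely first-order form of the {\sf ASTR1}
algorithm of \cite{GJT}, with trust-region radii $|g_{i,k}|/w_{i,k}$. We require
the following properties for all sequences of gradients.
\begin{description}
\item[AS.3:] $w_{i,k}=W_k(g_{i,0},\ldots,g_{i,k})$ for some functions
  $W_k:\R^{k+1}\to(0,\infty)$.
\item[AS.4:] There is a $\vartheta\in(0,1]$ such that
  $w_{i,k}\ge\vartheta\,w_{i,j}$ whenever $k\ge j$.
\item[AS.5:] There is a $\Delta>0$ such that $|g_{i,k}|/w_{i,k}\le\Delta$ for
  all $i$ and $k$.
\end{description}
A sequence $\{W_k\}$ satisfying AS.3--AS.5 is called a \emph{rule}. We measure
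its quality by two exponents.
\begin{itemize}
\item A rule has \emph{order} $p\ge2$ if there is a $\kappa$ such that, for
  every $\epsilon\in(0,1]$ and every univariate $f$ satisfying AS.1 with $L=1$
  and $\Gamma_0\le1$, one has $|g_k|\le\epsilon$ for some
  $k\le\kappa\epsilon^{-p}$.
\item A rule has \emph{convex degree} $q>0$ if, for all $n$, $R$ and
  $\epsilon>0$, there is a $\kappa(n,R,\epsilon)$ such that, for every $L\ge2$
  and every $f$ satisfying AS.1--AS.2, one has $f(x_k)-f(x_*)\le\epsilon$ for
  some $k\le\kappa(n,R,\epsilon)L^q$.
\end{itemize}

\noindent
Some comments on these definitions are in order.
\begin{enumerate}
\item Both requirements are weak, which strengthens a lower bound. Order $p$
  follows from any $\calO(\epsilon^{-p})$ bound for nonconvex problems whose
  constant depends on the problem only through $n$, $L$ and $\Gamma_0$. A finite
  convex degree follows from any bound polynomial in $n$, $L$, $R$ and
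  $1/\epsilon$.
\item The functions $W_k$ may be discontinuous, and may use the iteration
  counter and the signs of the derivatives.
\item The Adagrad-like factors
  $w_{i,k}=\theta(\varsigma+\sum_{j\le k}g_{i,j}^2)^\rho$, with $\theta>0$,
  $\varsigma\in(0,1]$ and $\rho\in[\half,1)$, form a rule. It has order $2$ by
  \cite[Theorem~3.2]{GJT}. The factors
  \begin{equation}\label{maxg}
  w_{i,k}=\theta\,(k+1)^\mu\max\Big[\varsigma,\max_{j\le k}|g_{i,j}|\Big]
  \qquad(0<\mu<1)
  \end{equation}
  of the method called {\tt maxg} in \cite{GJT} also form a rule, and so do
  those of momentum-free AMSGrad with a positive damping constant and
  nonincreasing stepsizes. The running-mean variant of \cite{GJT} violates AS.4,
  and the choice $\rho<\half$ violates AS.5.
\end{enumerate}

We use the order of a rule only through the distance it travels on a constant
slope. For $\beta>0$, let
\[
\xi_k(\beta)=\sum_{j=0}^{k-1}\frac{\beta}{W_j(-\beta,\ldots,-\beta)}.
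\]

\begin{lemma}\label{ramp-l}
If a rule has order $p$, there is a $\kappa_r>0$ such that, for every
$\beta\in(0,1]$,
\begin{equation}\label{ramp}
\xi_k(\beta)\ge\frac1{2\beta}\quad\text{for some }k\le\kappa_r\beta^{-p}.
\end{equation}
\end{lemma}

\begin{proof}
Let $f'$ be equal to $-\beta$ on $(-\infty,1/(2\beta)]$, then increase with unit
slope until it reaches zero, and remain zero afterwards. For $x_0=0$, we have
$L=1$ and $\Gamma_0=\half+\half\beta^2\le1$. As long as
$\xi_k(\beta)<1/(2\beta)$, the iterates are $x_k=\xi_k(\beta)$ and
$|g_k|=\beta$. Choosing $\epsilon=\beta/2$ gives \eqref{ramp} with
$\kappa_r=2^p\kappa$.
\end{proof}

\noindent
Condition \eqref{ramp} is often easy to check directly. For \eqref{maxg} and
$\beta\le1$, one has $\xi_k(\beta)\ge\beta k^{1-\mu}/\theta$, so that it holds
with $p=2/(1-\mu)$.

\section{A lower bound for convex problems}\label{lower-s}

The idea of our example is as follows. By \eqref{ramp}, a gentle slope quickly
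carries a pair of variables far from their optimal values. We let the pair run
into the tip of a convex funnel. It then bounces between the two walls with
growing amplitude until both of its scaling factors are of order $L$. Because
of AS.4, its return is slow, and this leaves time for the next pair to be carried
much further.

We first describe the funnel. Given $\beta,X,\Lambda>0$, write
$\xi_k=\xi_k(\beta)$, suppose that $\tau=\min\{k\mid\xi_k\ge X\}$ is finite, and
define, for $(y,z)\in\R^2$,
\begin{equation}\label{funnel}
h'=2y-z-\xi_{\tau-1},\qquad h''=2z-y-\xi_\tau,\qquad
P(y,z)=\frac\Lambda2\Big([h']_+^2+[h'']_+^2\Big).
\end{equation}
The function $P$ is convex and nonnegative, and its gradient is
$9\Lambda$-Lipschitz. Both $P$ and $\nabla P$ vanish at $(t,t)$ for
$t\le\xi_{\tau-1}$, and in particular at the origin.

\begin{lemma}\label{funnel-l}
Let $\eta\in(0,\frac18]$ and let $K\ge0$ be an integer. Suppose that two
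variables start from $y_0=z_0=0$ and are updated by a rule, using the partial
derivatives
\[
\nabla P(y_k,z_k)+e_k(1,1)^T,
\]
where $|e_k|\le\beta/\eta$ for all $k$ and $e_k=-\beta$ for $k<\min[K,\tau]$.
If $K\le\tau$, then $y_K=z_K=\xi_K$. If $K\ge\tau$, then
\begin{equation}\label{trapped}
\left|\frac{y_K+z_K}2-X\right|\le6\Delta+\frac{2\beta K}{\vartheta\eta^2\Lambda}.
\end{equation}
\end{lemma}

\begin{proof}
The first statement follows by induction, since $\nabla P(\xi_k,\xi_k)=0$ for
$k<\tau$. Suppose now that $K\ge\tau$. Let $\sigma=\beta/\eta$ and let
$\omega_k$ be the smaller of the two scaling factors at iteration $k$. The
coordinates relative to the tip of the funnel are
\[
a=y-\frac{2\xi_{\tau-1}+\xi_\tau}3=\frac{2h'+h''}3,\qquad
b=z-\frac{\xi_{\tau-1}+2\xi_\tau}3=\frac{h'+2h''}3.
\]
Thus $h'=2a-b$, $h''=2b-a$ and
\[
\partial_yP=\Lambda(2[h']_+-[h'']_+),\qquad
\partial_zP=\Lambda(2[h'']_+-[h']_+).
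\]
Define $M_k=\max[|a_k|,|b_k|,5\Delta]$. We first show that
\begin{equation}\label{maxpr}
M_{k+1}\le M_k+\sigma/\omega_k.
\end{equation}
If $\partial_yP<0$ at iteration $k$, then $h_k''>2h_k'$, that is
$a_k<\frac45b_k$, and AS.5 gives $a_{k+1}\le\frac45M_k+\Delta\le M_k$. If
instead $\partial_yP\ge0$, then $a_{k+1}\le a_k+\sigma/\omega_k$. Similarly, if
$\partial_yP>0$, then $h'_k>0$, that is $a_k>\half b_k$, and
$a_{k+1}\ge-\half M_k-\Delta\ge-M_k$. If instead $\partial_yP\le0$, then
$a_{k+1}\ge a_k-\sigma/\omega_k$. The same argument applies to $b$, which proves
\eqref{maxpr}.

Let $k_*$ be the first index $k\ge\tau-1$ with $\omega_k>\half\eta\Lambda$
($k_*=\infty$ if there is none). We next show that
\begin{equation}\label{early}
\max[|h_k'|,|h_k''|]\le4\Delta\qquad(\tau-1\le k\le k_*).
\end{equation}
Let $s=\xi_\tau-\xi_{\tau-1}=\beta/\omega_{\tau-1}\le\Delta$. The pair
$(h',h'')$ equals $(0,-s)$ at iteration $\tau-1$ and $(s,0)$ at iteration
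$\tau$, so \eqref{early} holds for these two indices. We may therefore assume
that $k_*>\tau$, in which case $s\ge2\sigma/\Lambda$. The property
\begin{equation}\label{bounce}
H_k:=\max[h_k',h_k'']\ge\frac{2\sigma}\Lambda
\quad\text{and}\quad
-4H_k\le\min[h_k',h_k'']\le0
\end{equation}
then holds for $k=\tau$. Suppose that it holds for some $k$ with
$\tau\le k<k_*$ and, by symmetry, that $H_k=h_k'$. The two partial derivatives
are
\[
2\Lambda H_k+e_k\ge\half\Lambda H_k
\quad\text{and}\quad
-\Lambda H_k+e_k\le-\half\Lambda H_k.
\]
Hence $y$ decreases by some $A>0$ and $z$ increases by some $B>0$, where
$S=A+B$ satisfies
\[
8H_k\le\frac{H_k}\eta\le\frac{\Lambda H_k}{2\omega_k}\le S\le2\Delta.
\]
It follows that
\[
h'_{k+1}=H_k-2A-B\in[-2S,0],\qquad
h''_{k+1}=h_k''+A+2B\in[\half S,2S].
\]
Both \eqref{early} and \eqref{bounce} thus hold at iteration $k+1$, and
\eqref{early} follows by induction.

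By \eqref{early}, $M_k=5\Delta$ for $\tau-1\le k\le k_*$. For $k\ge k_*$, AS.4
gives $\omega_k\ge\half\vartheta\eta\Lambda$. Using \eqref{maxpr}, we obtain
$M_K\le5\Delta+2\sigma K/(\vartheta\eta\Lambda)$. This implies \eqref{trapped},
because $y+z=a+b+\xi_{\tau-1}+\xi_\tau$ and
$\xi_{\tau-1}<X\le\xi_\tau\le\xi_{\tau-1}+\Delta$.
\end{proof}

\noindent
We now chain funnels of increasing length to obtain our main result.

\begin{theorem}\label{lower-t}
Consider a rule of order $p\ge2$ or, more generally, a rule satisfying
\eqref{ramp} for all $\beta\in(0,1]$. Let $n\ge1$ and
\[
q_n=\sum_{j=0}^{\lceil n/2\rceil-1}\left(\frac2p\right)^j.
\]
There exist $c>0$ and $L_0$, depending only on $n$, $p$, $\kappa_r$, $\vartheta$
and $\Delta$, with the following property. For every $L\ge L_0$, there are a
function $f$ on $\R^n$ and a point $x_0$ satisfying AS.1--AS.2 with
$R=1+2\Delta$, for which the iterates \eqref{iter} satisfy
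\[
f(x_k)-f(x_*)\ge\half\qquad\text{for all }k\le c\,L^{q_n}.
\]
\end{theorem}

\begin{proof}
We may assume that $n=2m+1$, since a variable on which $f$ does not depend can
be added when $n$ is even.

\medskip\noindent\emph{The scales.}
Set $\Lambda=L/10$, $\eta=1/(12(m+1))$ and $T_0=\half\vartheta\eta^2\Lambda$.
For $j=1,\ldots,m$, define
\begin{equation}\label{scales}
\beta_j=\left(\frac{\kappa_r}{T_{j-1}}\right)^{1/p},\qquad
X_j=\frac\eta{2\beta_j},\qquad
T_j=\half\vartheta\eta^2\Lambda X_j^2.
\end{equation}
Then $T_j$ is a constant multiple of $L\,T_{j-1}^{2/p}$, and hence of
$L^{1+(2/p)+\cdots+(2/p)^j}$. In particular $T_m=cL^{q_n}$ for some $c>0$. We
choose $L_0\ge1$ so large that, for $L\ge L_0$,
\begin{equation}\label{large}
T_0<T_1<\cdots<T_m,\qquad
X_j\ge\max\Big[1,\frac{12\Delta}\eta\Big]\quad(1\le j\le m),\qquad
\Lambda\ge\frac{2(m+1)}\eta.
\end{equation}
Let $\tau_j$ be the first $k$ such that $\xi_k(\beta_j)\ge X_j$. Since
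$\beta_j\le1$ and $X_j\le1/(2\beta_j)$, \eqref{ramp} gives
\begin{equation}\label{intime}
\tau_j\le T_{j-1}.
\end{equation}
Let $P_j$ be the funnel \eqref{funnel} associated with $\beta_j$, $X_j$ and
$\Lambda$.

\medskip\noindent\emph{The function.}
Write $x=(u_0,y_1,z_1,\ldots,y_m,z_m)$ and $u_j=(y_j+z_j)/(2X_j)$ for $j\ge1$.
With $c_j=1-6j\eta\in[\half,1]$, consider the affine functions
\[
\ell_j(x)=c_ju_j-\eta\sum_{i=j+1}^mu_i\quad(0\le j\le m),\qquad
\ell_{m+1}(x)=2\eta.
\]
We smooth their maximum as in \cite{N05}, by setting
\[
F(x)=\max\Big\{\sum_{j=0}^{m+1}\lambda_j\ell_j(x)-\frac\eta2\|\lambda\|^2
\;\Big|\;\lambda\ge0,\ \sum_{j=0}^{m+1}\lambda_j=1\Big\}.
\]
The function $F$ is convex and $F\ge\max_j\ell_j-\half\eta$. The maximizer
$\lambda(x)$ is the projection of the vector $\ell(x)/\eta$ on the unit simplex,
and $\nabla F=\sum_j\lambda_j\nabla\ell_j$. This gradient is therefore Lipschitz
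continuous with constant $\sum_j\|\nabla\ell_j\|^2/\eta\le2(m+1)/\eta\le\Lambda$.
Moreover $\lambda_j=[\ell_j-\nu]_+/\eta$ for some scalar $\nu$. As
$\lambda_j\le1$, we have $\nu\ge\max_j\ell_j-\eta$, and thus
\begin{equation}\label{inactive}
\lambda_i(x)=0\quad\text{whenever}\quad\ell_i(x)\le\max_j\ell_j(x)-\eta.
\end{equation}
Our example is
\begin{equation}\label{example}
f(x)=F(x)+\frac\Lambda2[u_0-1-\Delta]_+^2+\sum_{j=1}^mP_j(y_j,z_j),
\qquad x_0=(1+2\Delta,0,\ldots,0).
\end{equation}
It is convex. Since the terms following $F$ involve disjoint sets of variables,
its gradient is Lipschitz continuous with constant $10\Lambda=L$. At the origin,
\eqref{inactive} gives $\lambda_{m+1}=1$, so that $g(0)=0$ and
$f(0)=\frac32\eta$. Hence AS.1--AS.2 hold with $x_*=0$ and $R=1+2\Delta$.

For $i\ge1$, the partial derivatives of $F$ with respect to $y_i$ and $z_i$ are
both equal to
\begin{equation}\label{forcing}
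\frac1{2X_i}\Big(c_i\lambda_i-\eta\sum_{j<i}\lambda_j\Big).
\end{equation}
This quantity is always at most $1/(2X_i)=\beta_i/\eta$ in absolute value. It
equals $-\beta_i$ whenever $\lambda_i=\cdots=\lambda_{m+1}=0$.

\medskip\noindent\emph{The first variable.}
The partial derivative of $f$ with respect to $u_0$ is
$\lambda_0+\Lambda[u_0-1-\Delta]_+$, which is at least $\Lambda\Delta$ at $x_0$.
By AS.5 and AS.4, all scaling factors for $u_0$ are at least $\vartheta\Lambda$.
If $u_0>1+\Delta$, its next value is at least $1$. Otherwise it decreases by at
most $1/(\vartheta\Lambda)$. Hence
\begin{equation}\label{first}
u_0(x_k)\ge1-\frac k{\vartheta\Lambda}\ge1-\eta\qquad(k\le T_0).
\end{equation}

\medskip\noindent\emph{The induction.}
For $k\le T_m$, let $j(k)$ be the smallest $j$ such that $k\le T_j$. We claim
that
\begin{equation}\label{claim}
\ell_{j(k)}(x_k)\ge\half+5\eta
\qquad\text{and}\qquad
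\lambda_i(x_k)=0\quad\text{for all }i>j(k).
\end{equation}
Fix $k\le T_m$, suppose that \eqref{claim} holds at all earlier iterations, and
let $j=j(k)$. Consider a pair $i$ with $\max[j,1]\le i\le m$. If
$l<\min[k,\tau_i]$, then $j(l)\le i-1$ by \eqref{intime}, so that
\eqref{forcing} equals $-\beta_i$ at $x_l$. Lemma~\ref{funnel-l} thus applies to
this pair with $K=k$. If $k<\tau_i$, it gives $0\le u_i(x_k)<1$. If
$k\ge\tau_i$, we use $k\le T_j\le T_i$, \eqref{scales} and \eqref{large} to
obtain
\[
|u_i(x_k)-1|\le\frac{6\Delta}{X_i}+\frac{T_i}{\vartheta\eta\Lambda X_i^2}\le\eta.
\]
When $j\ge1$, the second case applies to $i=j$, because $k>T_{j-1}\ge\tau_j$.
When $j=0$, we use \eqref{first}. In both situations, we have at $x_k$ that
\[
u_j\ge1-\eta\qquad\text{and}\qquad0\le u_i\le1+\eta\quad(j<i\le m).
\]
Consequently
\[
\ell_j\ge c_j-\eta-2\eta(m-j)\ge1-(6m+1)\eta=\half+5\eta\ge\ell_{m+1}+\eta
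\]
and, for $j<i\le m$,
\[
\ell_j-\ell_i=c_ju_j-c_iu_i-\eta\sum_{l=j+1}^iu_l
\ge6(i-j)\eta-2\eta-2(i-j)\eta\ge2\eta.
\]
In view of \eqref{inactive}, this proves \eqref{claim}. The last two terms of
$f$ in \eqref{example} being nonnegative, we conclude that, for all $k\le T_m$,
\[
f(x_k)-f(x_*)\ge\left(\half+5\eta\right)-\half\eta-\tfrac32\eta\ge\half.
\qedhere
\]
\end{proof}

\begin{corollary}\label{trade-c}
If a rule has order $p$ and convex degree $q$, then
\begin{equation}\label{trade}
\frac2p+\frac1q\le1.
\end{equation}
In particular, a rule of order $2$ has no finite convex degree.
\end{corollary}

\begin{proof}
Taking $\epsilon=\frac14$ and $R=1+2\Delta$ and letting $L$ grow in
Theorem~\ref{lower-t} shows that $q\ge q_n$ for every $n$. The sequence
$\{q_n\}$ tends to $p/(p-2)$ if $p>2$, and to infinity if $p=2$.
\end{proof}

\noindent
We add four remarks.
\begin{enumerate}
\item The obstruction is caused by the separate scaling of the variables.
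  Adagrad-Norm has nondecreasing factors and bounded steps, but violates AS.3.
  It has order $2$ \cite{WWB} and every convex degree $q>1$
  \cite[Theorem~3.1]{LNEN}. Steepest descent with backtracking has $p=2$ and
  $q=1$. For both, the left-hand side of \eqref{trade} is essentially $2$.
\item Theorem~\ref{lower-t} is proved for one dimension at a time. It therefore
  also covers rules whose parameters depend on $n$, such as the choice
  $\theta=\sqrt n$ proposed in \cite{GJT}.
\item For {\tt maxg}, $q_n=(1-(1-\mu)^{\lceil n/2\rceil})/\mu$. With the value
  $\mu=\frac1{10}$ used in the experiments of \cite{GJT}, this exceeds $4$ for
  $n=9$ and tends to $10$. A delay of nearly $L^{1/\mu}$ iterations, the order
  of the threshold index in \cite[Theorem~4.2]{GJT}, thus occurs for the
  optimality gap of convex problems.
\item In the example, the $j$-th pair moves to a distance of order $X_j$ from
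  its optimal value. There is thus no conflict with bounds expressed in terms of
  $\max_k\|x_k-x_*\|$.
\end{enumerate}

\section{A ``diminishing stepsizes'' variant attaining the bound}\label{upper-s}

We now ask whether equality can be approached in \eqref{trade}. For
$\mu\in(0,\half]$, let
\begin{equation}\label{new}
\alpha_k=\frac1{(k+1)^\mu},\qquad
v_{i,k}=\Big(1+\sum_{j=0}^k\alpha_jg_{i,j}^2\Big)^{1/2},\qquad
w_{i,k}=\frac{v_{i,k}}{\alpha_k},
\end{equation}
with $v_{i,-1}=1$. This is a rule with $\vartheta=\Delta=1$, which combines
features of the two families of \cite{GJT}. Weighted sums of squared gradients
have been used before, for instance in \cite{LYC}. What matters here is that the
weights are the stepsizes themselves.

\begin{theorem}\label{upper-t}
Suppose that AS.1 holds and that \eqref{iter} is applied with \eqref{new} and
$\mu\in(0,\half]$. Let $V=1+2\Gamma_0+2nL\log L$.
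\begin{itemize}
\item[(i)] For all $k\ge0$,
\[
\average_{j\in\{0,\ldots,k\}}\|g_j\|^2\le\frac{V^2}{(k+1)^{1-\mu}}.
\]
\item[(ii)] If AS.2 also holds and $L\ge2$, then, with $U=2R^2+4\log V$ and for
all $k\ge0$,
\[
f(x_k)-f(x_*)\le(3U)^n
\Big[R^2+n\Big(2+\frac{\log L}\mu\Big)\log L\Big]
\left(\frac{L^{1/\mu}}{k+1}\right)^{1-\mu}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $f_k=f(x_k)-\flow$ and
$d_{i,k}=g_{i,k}^2/w_{i,k}=(v_{i,k}^2-v_{i,k-1}^2)/v_{i,k}$. Then
\begin{equation}\label{elem}
v_{i,k}-v_{i,k-1}\le d_{i,k}
\qquad\text{and}\qquad
\frac{d_{i,k}}{v_{i,k}}=1-\frac{v_{i,k-1}^2}{v_{i,k}^2}
\le2\log\frac{v_{i,k}}{v_{i,k-1}}.
\end{equation}
We account for the increases of $f$ that may occur from iteration $k$ on by
\[
J_k=\frac L2\sum_{i=1}^n\;\sum_{j\ge k,\;w_{i,j}<L}\frac{d_{i,j}}{w_{i,j}}.
\]
For each $i$, the indices in the inner sum are consecutive and satisfy
$v_{i,j}<L$ and $(j+1)^\mu<L$. Hence \eqref{elem} gives
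\begin{equation}\label{J}
J_k\le n\alpha_kL\log L,
\qquad\text{and}\qquad
J_k=0\quad\text{if }k+1\ge L^{1/\mu}.
\end{equation}
By AS.1, $f_{k+1}\le f_k-\sum_id_{i,k}+\frac L2\sum_id_{i,k}/w_{i,k}$. The
nonnegative quantities $E_k=f_k+J_k$ therefore satisfy
\begin{equation}\label{energy}
E_k-E_{k+1}\ge\half\sum_{i=1}^nd_{i,k}.
\end{equation}
Together with \eqref{elem}, this shows that $v_{i,k}$ has a finite limit
$v_{i,\infty}$ and that
\begin{equation}\label{future}
v_{i,\infty}-v_{i,k-1}\le2E_k\qquad(k\ge0).
\end{equation}
In particular $v_{i,\infty}\le1+2E_0\le V$, and (i) follows from
\[
\alpha_k\sum_{j=0}^k\|g_j\|^2\le\sum_{j=0}^k\alpha_j\|g_j\|^2
=\sum_{j=0}^k\sum_{i=1}^nv_{i,j}d_{i,j}\le2VE_0\le V^2.
\]

To prove (ii), translate the problem so that $x_*=0$, and let
$t_k=\sum_{j=0}^k\alpha_j\ge(k+1)^{1-\mu}$. The Cauchy--Schwarz inequality and
\eqref{elem} give
\[
(x_{i,k}-x_{i,0})^2\le t_k\sum_{j<k}\frac{\alpha_jg_{i,j}^2}{v_{i,j}^2}
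\le2t_k\log V,
\]
so that
\begin{equation}\label{reach}
x_{i,k}^2\le Ut_k.
\end{equation}
Note that $U>1$ because $L\ge2$. Consider the potential
\[
Q_k=\sum_{i=1}^nv_{i,k-1}x_{i,k}^2+2t_kE_k.
\]
Convexity gives $g_k^Tx_k\ge f_k$, and thus
\[
\sum_iv_{i,k}x_{i,k+1}^2
\le\sum_iv_{i,k}x_{i,k}^2-2\alpha_kf_k+\alpha_k\sum_id_{i,k}.
\]
From \eqref{energy} and $\alpha_{k+1}E_{k+1}\le\alpha_kE_k$, we also have
\[
2t_{k+1}E_{k+1}\le2t_kE_k-t_k\sum_id_{i,k}+2\alpha_kE_k.
\]
Adding these inequalities and using $\alpha_k\le t_k$ yields
\begin{equation}\label{Qrec}
Q_{k+1}\le Q_k+\sum_{i=1}^n(v_{i,k}-v_{i,k-1})x_{i,k}^2+2\alpha_kJ_k.
\end{equation}
Bounding $x_{i,k}^2$ by $Q_k/v_{i,k-1}$, as in the quasi-Fej\'er argument of
\cite{TP}, would cost a factor $V$ for each variable. We use instead
\[
\hat v_{i,k}=v_{i,k}+\frac{v_{i,\infty}-v_{i,k}}U
\in\Big[\frac{v_{i,\infty}}U,\;v_{i,\infty}\Big].
\]
By \eqref{future} and \eqref{reach},
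\[
\hat v_{i,k-1}x_{i,k}^2\le v_{i,k-1}x_{i,k}^2+2t_kE_k\le Q_k.
\]
Moreover $v_{i,k}-v_{i,k-1}=\gamma(\hat v_{i,k}-\hat v_{i,k-1})$ with
$\gamma=U/(U-1)>1$. Bernoulli's inequality then turns \eqref{Qrec} into
\[
Q_{k+1}\le Q_k\prod_{i=1}^n
\Big(\frac{\hat v_{i,k}}{\hat v_{i,k-1}}\Big)^\gamma+2\alpha_kJ_k.
\]
All ratios are at least one, and their product over $k$ is at most $U$ for each
$i$. Since $U^\gamma=U\cdot U^{1/(U-1)}\le3U$, we obtain
\begin{equation}\label{Qfinal}
t_kf_k\le\half Q_k\le(3U)^n\Big(\half Q_0+\sum_{j\ge0}\alpha_jJ_j\Big).
\end{equation}
Now $f_0\le\half LR^2$ and \eqref{J} give $\half Q_0\le L(R^2+n\log L)$, and
$L\le L^{1/\mu-1}$ because $\mu\le\half$. Finally,
$l^{-2\mu}\le L^{1/\mu-2}/l$ for $1\le l\le L^{1/\mu}$, so that \eqref{J} implies
\[
\sum_{j\ge0}\alpha_jJ_j\le nL\log L\sum_{1\le l\le L^{1/\mu}}l^{-2\mu}
\le nL^{1/\mu-1}\Big(1+\frac{\log L}\mu\Big)\log L.
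\]
Substituting these two bounds in \eqref{Qfinal} proves (ii).
\end{proof}

\begin{corollary}\label{sharp-c}
For $2<p\le4$, the infimum of the convex degrees of the rules of order $p$ is
exactly $p/(p-2)$.
\end{corollary}

\begin{proof}
Corollary~\ref{trade-c} gives the lower bound. Conversely, take \eqref{new} with
$\mu=1-2/p\in(0,\half]$. This rule has order $p$ by Theorem~\ref{upper-t}(i).
For fixed $n$, $R$ and $\epsilon$, we have $U=\calO(\log L)$, and part (ii) shows
that
\[
\calO\left(L^{1/\mu}(\log L)^{(n+2)/(1-\mu)}\right)
\]
iterations suffice. The rule thus has every convex degree $q>1/\mu=p/(p-2)$.
\end{proof}

\noindent
Two observations may be useful.
\begin{enumerate}
\item Part (i) has the same order in $k$ as \cite[Theorem~4.2]{GJT}. It holds at
  every iteration, and its constant grows like $L^2\log^2L$ whatever the value
  of $\mu$. A suitable rule can thus remove the power $L^{1/\mu}$ from the bound
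  on gradient norms, while no rule of the same order can remove it from the
  convex complexity.
\item Part (ii) applies to the last iterate, whereas Theorem~\ref{lower-t}
  applies to the best one. Corollary~\ref{sharp-c} is therefore valid for both
  criteria.
\end{enumerate}

\section{The running-maximum variant}\label{maxg-s}

The bound of Theorem~\ref{upper-t}(ii) has the best possible degree in $L$, but
contains the $n$-th power of a logarithm. We close by showing that {\tt maxg}
admits a bound which is polynomial in all the constants of the problem, with a
larger degree in $L$. We take $\theta=\varsigma=1$ in \eqref{maxg}, which can be
achieved by rescaling $x$ and $f$. The proof uses a potential for steepest
descent of the type given in \cite{TB}. The new point is that updating the
running maxima cannot increase it.

\begin{theorem}\label{maxg-t}
Suppose that AS.1--AS.2 hold with $R\ge1$, and that \eqref{iter} is applied with
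\eqref{maxg}, $\theta=\varsigma=1$ and $\mu\in(0,1)$. Then, for all $k\ge0$,
\[
f(x_k)-f(x_*)\le\frac{3n^{3/2}L}{2(k+1)^{1-\mu}}
\left(R+\frac{L^{1/\mu-1}}{1-\mu}\right)^3.
\]
\end{theorem}

\begin{proof}
Let $x_*=0$, $f_k=f(x_k)-f(x_*)$, $\alpha_k=(k+1)^{-\mu}$,
$v_{i,k}=\alpha_kw_{i,k}\ge1$ and $r_k=R+\sum_{j<k}\alpha_j$. Since
$|g_{i,j}|\le v_{i,j}$, we have $|x_{i,k}|\le r_k$. Define
\[
\Phi_k=\sum_{i=1}^n\Big(v_{i,k}x_{i,k}^2+r_k^2\frac{g_{i,k}^2}{v_{i,k}}\Big)
+2r_kf_k
\qquad\text{and}\qquad K=\lceil L^{1/\mu}\rceil-1.
\]
For $k\le K$, AS.1 gives $v_{i,k}\le L\sqrt n\,r_K$ and $f_k\le\half Lnr_K^2$,
whence
\begin{equation}\label{Phi}
\Phi_k\le3n^{3/2}Lr_K^3.
\end{equation}

We now show that $\Phi_{k+1}\le\Phi_k$ for $k\ge K$. Fix such a $k$, write
$\alpha=\alpha_k\le1/L$, and let $\|d\|_*^2=\sum_id_i^2/v_{i,k}\le\|d\|^2$. A
convex function with $L$-Lipschitz gradient satisfies
$f(y)\ge f(x)+g(x)^T(y-x)+\|g(y)-g(x)\|^2/(2L)$ for all $x$ and $y$
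\cite[Theorem~2.1.5]{N04}. Hence
\begin{equation}\label{coco}
f(y)\ge f(x)+g(x)^T(y-x)+\frac\alpha2\|g(y)-g(x)\|_*^2.
\end{equation}
Let $D=\|g_k\|_*^2$ and $D^+=\|g_{k+1}\|_*^2$. Adding the two instances of
\eqref{coco} for the points $x_k$ and $x_{k+1}$ gives
$D^+\le D-\|g_{k+1}-g_k\|_*^2\le D$. The instances $(x,y)=(x_{k+1},x_k)$ and
$(x,y)=(x_k,0)$ give
\[
f_{k+1}\le f_k-\frac\alpha2(D+D^+)\le f_k-\alpha D^+
\qquad\text{and}\qquad
g_k^Tx_k\ge f_k+\frac\alpha2D.
\]
Since $r_{k+1}=r_k+\alpha$, we deduce that
\begin{align*}
\textstyle\sum_iv_{i,k}(x_{i,k+1}^2-x_{i,k}^2)
&=-2\alpha g_k^Tx_k+\alpha^2D\le-2\alpha f_k,\\
r_{k+1}^2D^+-r_k^2D&\le2\alpha r_{k+1}D^+,\\
2r_{k+1}f_{k+1}-2r_kf_k&\le2\alpha f_k-2\alpha r_{k+1}D^+.
\end{align*}
These three upper bounds sum to zero. It remains to account for the replacement
of $v_{i,k}$ by $v_{i,k+1}$, which gives
\[
\Phi_{k+1}-\Phi_k\le\sum_{i=1}^n(v_{i,k+1}-v_{i,k})
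\Big(x_{i,k+1}^2-r_{k+1}^2\frac{g_{i,k+1}^2}{v_{i,k}v_{i,k+1}}\Big).
\]
If $v_{i,k+1}>v_{i,k}$, then $|g_{i,k+1}|=v_{i,k+1}$, and the second factor is
at most $x_{i,k+1}^2-r_{k+1}^2\le0$. Thus $\Phi_{k+1}\le\Phi_k$, and \eqref{Phi}
holds for all $k$. The conclusion follows from $2r_kf_k\le\Phi_k$,
$r_k\ge(k+1)^{1-\mu}$ and $r_K\le R+L^{1/\mu-1}/(1-\mu)$.
\end{proof}

\noindent
The infimum of the convex degrees of {\tt maxg} therefore lies between $1/\mu$
and $(3-2\mu)/(\mu(1-\mu))$. Under this criterion, the ranking of the two
families of \cite{GJT} is reversed: {\tt maxg} has a polynomial complexity,
which Corollary~\ref{trade-c} denies to every rule of order $2$.

\section{Conclusions}

For componentwise scalings with essentially monotone factors and bounded steps,
we have shown that the order $p$ for finding critical points and the degree $q$
of the convex complexity in the Lipschitz constant satisfy $2/p+1/q\le1$. We
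have also shown that this relation is sharp for $2<p\le4$. Within this class,
the order $\calO(\epsilon^{-2})$ of steepest descent is thus incompatible with a
polynomial complexity on convex problems, although Adagrad-Norm and linesearch
methods enjoy both properties.

Several questions remain open. For $p>4$, our results only place the best convex
degree between $p/(p-2)$ and $2$. We do not know whether the exponents $q_n$ are
exact in each dimension, nor whether the optimal degree can be combined with a
polynomial dependence on $n$. Finally, our lower bound does not cover momentum,
second-order models, unbounded steps or factors that forget their past values.

\end{document}
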